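# Optimistic Diffusion When Only the Global Risk Is Convex-Concave

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic gradient and extragradient methods solve every smooth convex-concave game that has a saddle point. We ask whether they still do so over a network when the global risk is convex-concave and the local risks are only smooth. For linear network implementations with inexact averaging, the answer is negative. For every step size, we construct smooth local risks whose average is bilinear in two scalar variables and on which all agents diverge. When the global risk has condition number $\kappa$, these implementations need $\Omega(\kappa^{4/3}\log(1/\varepsilon))$ iterations, and this exponent is attained. We then remove the obstruction by making the number of combination steps *random*, with a mean independent of the problem. The resulting method works for left-stochastic networks and uses one sample per agent and iteration. With exact gradients and a symmetric network of condition number $\chi$, it needs $\mathcal O(\kappa\log(1/\varepsilon))$ gradients and $\mathcal O(\sqrt\chi\,\kappa\log(1/\varepsilon))$ expected communication rounds. Both orders are optimal, and the second removes a factor $\log\kappa$ from the best previous bound in this setting.

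## I. Introduction

Optimistic gradient (OG) and extragradient (EG) updates [2], [3] are used in min-max learning because they damp the rotations that defeat gradient descent-ascent on bilinear games. Cai, Alghunaim and Sayed [1] combined a same-sample form of OG with diffusion. Their method, DSS-OG, lets $K$ agents solve

$$
\min_{x\in\mathbb R^{M_1}}\max_{y\in\mathbb R^{M_2}} J(x,y)=\sum_{k=1}^K p_kJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k),
$$

where the positive weights $p_k$ add up to one.

The structural hypothesis in [1], a Polyak-Łojasiewicz condition, concerns the *global* risk only. This suits heterogeneous data, since a single agent's risk need not share the structure of the aggregate. The analysis there uses small steps on two time scales and does not exploit the damping that optimism provides. We keep the global viewpoint and turn to the games for which that damping matters.

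**Assumption 1 (Risk function).** For some $\nu\ge0$, the global risk $J$ is $\nu$-strongly convex in $x$ and $\nu$-strongly concave in $y$, and it has a saddle point $z^\star$. No convexity or concavity is required of any $J_k$.

We write $L$ for the smoothness constant of the local risks and $\kappa=L/\nu$. Two questions arise.

**Q1:** *Does the damping effect of optimism survive inexact averaging under Assumption 1?*

**Q2:** *Can the centralized rates be obtained when the communication per iteration depends on neither $\kappa$ nor the target accuracy?*

### A. Related works

When every local risk is convex-concave, Malitsky and Tam [10] prove convergence of a distributed optimistic method with one round per iteration. When every local risk is strongly convex-concave, Kovalev et al. [8] obtain optimal gradient and communication complexities. Huang et al. [9] report the same orders for optimistic gradient tracking (DOGT) with accelerated consensus, again under local assumptions.

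Under Assumption 1 alone, the known bounds are weaker. The tracking method GT-EG of Mukherjee and Chakraborty [5] has a guarantee of order $\kappa^{4/3}$. Beznosikov, Samokhin and Gasnikov [6] recover the order $\kappa$ by averaging to high accuracy at every iteration. The best communication bound known to us is that of MC-EG, due to Luo and Ye [7], which uses $\mathcal O(\sqrt\chi\log\kappa)$ rounds per iteration. We know of no earlier result showing that these methods need the exponent $4/3$ or the extra logarithm.

Several of our tools are borrowed. Debiasing by a randomized telescoping sum is due to McLeish [11] and Rhee and Glynn [12]. It has been applied to inexact minimizers [13] and to biased compression [14], and we apply it to network disagreement. Our tracking recursion is that of [9], and the use of weighted sequence norms follows [15]. Building a hard function along the trajectory is the resisting-oracle idea of [17].

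| Work | Strong convexity-concavity | Gradients per agent | Rounds |
|---|---|---|---|
| GT-EG [5], as quoted in [7] | global | $(\chi\kappa)^{4/3}+\chi^2\kappa$ | $(\chi\kappa)^{4/3}+\chi^2\kappa$ |
| [6] | global | $\kappa$ | $\sqrt\chi\,\kappa\log(\kappa/\varepsilon)$ |
| MC-EG [7] | global | $\kappa$ | $\sqrt\chi\,\kappa\log\kappa$ |
| [8], [9] | every local risk | $\kappa$ | $\sqrt\chi\,\kappa$ |
| Lower bound [8] | every local risk | $\kappa$ | $\sqrt\chi\,\kappa$ |
| **RD-OG (this work)** | **global** | $\kappa$ | $\sqrt\chi\,\kappa$ |

*Table I. Orders of complexity for exact gradients and symmetric networks. A common factor $\log(1/\varepsilon)$ is omitted, and $\chi$ is the inverse spectral gap. The last entry is an expectation.*

### B. Main Contributions

- We answer Q1 negatively for a class of implementations that includes DSS-OG and the methods of [5]–[7], [9], [10]. No constant step size is safe for all problems with a bilinear global risk (Theorem 1).
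- We show that $4/3$ is the exact exponent of $\kappa$ for this class. Hence the dependence on $\kappa$ in [5] is tight, and the logarithm in [7] is needed by that algorithm (Theorem 2).
- We answer Q2 positively with a random-depth method, RD-OG. It attains the centralized rates in both the strongly convex-concave and the convex-concave case (Theorems 3 and 4).

*Notations.* Let $z=(x,y)$, $F_k=(\nabla_xJ_k,-\nabla_yJ_k)$ and $F=\sum_kp_kF_k$. A network vector $Z=\mathrm{col}\{z_k\}$ has norm $\|Z\|^2=\sum_kp_k\|z_k\|^2$, centroid $z_c=\sum_kp_kz_k$ and disagreement $\tilde Z=\mathrm{col}\{z_k-z_c\}$. We set $\mathcal F(Z)=\mathrm{col}\{F_k(z_k)\}$. Matrices of size $K\times K$ act blockwise and carry the induced operator norm, in which $\Pi=\mathbb 1p^\top$ is an orthogonal projection. The symbol $\lesssim$ hides absolute constants.

## II. Algorithm Description

### A. Centralized Scenario

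Starting from $w_1=z_0'=z_0$, both classical methods can be written, for $i\ge1$, as

$$
z_i=w_i-\mu F(z'_{i-1}),\qquad w_{i+1}=w_i-\mu F(z_i).
$$

OG takes $z_i'=z_i$, and EG takes $z_i'=w_{i+1}$.

### B. Distributed Scenario

Let $A$ be the left-stochastic combination matrix, with $Ap=p$, and put $W=A^\top$. One round of communication multiplies a network vector by $W$. The usual distributed methods run the centralized recursion on the centroid and control the disagreement by a linear filter.

**Definition 1 (Linear implementation).** Let $Z_0=Z_0'=\mathbb 1\otimes z_0$, $U_i=\mathcal F(Z_i)$ and $U_i'=\mathcal F(Z_i')$. A *linear implementation* satisfies, for $i\ge1$,

$$
z_{c,i}=w_i-\mu u'_{c,i-1},\qquad w_{i+1}=w_i-\mu u_{c,i},\qquad w_1=z_0, \tag{1}
$$

$$
\tilde Z_i=-\mu\sum_{j<i}\big(H_{i,j}\tilde U_j+H'_{i,j}\tilde U_j'\big). \tag{2}
$$

For OG, $Z_i'=Z_i$ and we set $\Gamma=\Gamma'=0$. For EG,

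$$
z'_{c,i}=w_{i+1},\qquad \tilde Z_i'=-\mu\sum_{j\le i}\Gamma_{i,j}\tilde U_j-\mu\sum_{j<i}\Gamma'_{i,j}\tilde U_j'. \tag{3}
$$

The coefficients are linear maps on $\mathcal V=\{v\in\mathbb R^K:p^\top v=0\}$, fixed in advance. The implementation has *leakage* $\delta\in(0,1]$ and *gain* $B\in\{1,2,\dots\}$ if the following two conditions hold.

1. For every $i$, $\ \sum_{j\ge1}(\|H_{i,j}\|+\|H'_{i,j}\|+\|\Gamma_{i,j}\|+\|\Gamma'_{i,j}\|)\le B\delta$.
2. Among any $B$ consecutive indices $i\ge2$, at least one is *active*, meaning that $\|H_{i,i-1}+H'_{i,i-1}\|\ge\delta$.

The first condition says that the filter is stable. The second says that, at bounded intervals, the averaging is inexact. Arbitrary memory and periodic communication schedules are allowed.

The following methods have this form when run without constraints, with exact gradients, one step size and a common initial point. Here $C$ is the matrix of the method's combination step, which may consist of several rounds.

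| Method | Type | $H_{i,i-1}+H'_{i,i-1}$ on $\mathcal V$, for $i\ge2$ |
|---|---|---|
| DSS-OG [1] | OG | $2C$ |
| DOGT [9] | OG | $C+C^2$ |
| Malitsky–Tam [10] | OG | $2I$ |
| GT-EG [5] | EG | $2I$ |
| Decentralized extra step [6] | EG | $C+C^2$ |
| MC-EG [7] | EG | $C^2+C^3$ |

Under each method's own network assumptions, its disagreement obeys a stable time-invariant recursion. It therefore has positive leakage and finite gain whenever $C\ne\Pi$.

We now describe our method. Fix a polynomial $C$ in $W$, of degree $\tau$, such that

$$
C\Pi=\Pi C=\Pi,\qquad \rho\triangleq\|C-\Pi\|\le\tfrac14. \tag{4}
$$

This choice depends only on the network. Write $\widehat F_k(z;\xi)=(\nabla_xQ_k,-\nabla_yQ_k)(z;\xi)$ and $f_i(Z)=\mathrm{col}\{\widehat F_k(z_k;\xi_{k,i})\}$.

---

**Algorithm 1: Random-Depth Optimistic Gradient (RD-OG)**

Initialize $Z_0=\mathbb 1\otimes z_0$. For $i=0,1,\dots$:

1. *Sampling.* Each agent draws one sample $\xi_{k,i}$. All agents use a common depth $N_i$, with $\mathbb P(N_i=n)=2^{-n}$ for $n\ge1$.
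2. *Same-sample correction.*
$$U_i=f_i(Z_i)+2^{N_i}\big[f_i(C^{N_i}Z_i)-f_i(C^{N_i-1}Z_i)\big]. \tag{5}$$
3. *Tracking.* If $i=0$, set $U_{-1}=S_0=U_0$. Otherwise set $S_i=C(S_{i-1}+U_i-U_{i-1})$.
4. *Adaptation and combination.* Set $Z_{i+1}=C\big(Z_i-\mu(S_i+U_i-U_{i-1})\big)$.

---

The depths can be generated from a shared seed. An iteration costs each agent at most three gradient evaluations and $\tau(N_i+2)$ rounds, with one vector sent per round. The mean cost is $4\tau$ rounds. By Hoeffding's inequality for $3T$ fair coin tosses, $T$ iterations use at most $5\tau T$ rounds with probability at least $1-e^{-T/6}$.

Replacing (5) by $U_i=\mathcal F(Z_i)$ gives DOGT with matrix $C$. For both methods $s_{c,i}=u_{c,i}$, so (1) holds with $U_i'=U_i$.

## III. Convergence Analysis

### A. Assumptions

**Assumption 2 (Gradients).** All samples and depths are independent. For all $k,z,z'$, we have $\mathbb E\widehat F_k(z;\xi)=F_k(z)$ and

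$$
\mathbb E\|\widehat F_k(z;\xi)-F_k(z)\|^2\le\sigma_k^2,\qquad
\mathbb E\|\widehat F_k(z;\xi)-\widehat F_k(z';\xi)\|^2\le L^2\|z-z'\|^2 .
$$

For exact gradients, this says only that each $J_k$ is $L$-smooth. For noisy gradients, the last inequality is stronger than the smoothness condition in [1].

**Assumption 3 (Network).** The matrix $A$ is left-stochastic and primitive, with Perron vector $p$.

Since $W^n\to\Pi$, a power of $W$ satisfies (4). If $\|W-\Pi\|<1$, one can take $\tau\lesssim1/(1-\|W-\Pi\|)$. If $W$ is self-adjoint in the weighted inner product, Chebyshev acceleration [16] gives $\tau\lesssim\sqrt\chi$, where $\chi=1/(1-\lambda_2(W))$.

No uniform bound on heterogeneity is needed. Our estimates involve

$$
\sigma^2=\sum_kp_k\sigma_k^2,\qquad \sigma_c^2=\sum_kp_k^2\sigma_k^2,
$$

$$
G_0^2=\sum_kp_k\|F_k(z_0)-F(z_0)\|^2,\qquad R^2=\|z_0-z^\star\|^2+G_0^2/L^2 .
$$

### B. Main Results

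The first two theorems answer Q1, and the last two answer Q2.

**Theorem 1.** *Consider a linear implementation with leakage $\delta$, gain $B$ and step size $\mu>0$. Let $L>0$ and $\ell=\min\{L,1/\mu\}$. There is a constant $c>0$, depending only on $B$ and $\min_kp_k$, with the following property. If*

$$
0\le\nu\le c\,\delta^2\mu^3\ell^4, \tag{6}
$$

*then there are $b>0$ and infinitely differentiable, $L$-smooth risks $J_k$ on $\mathbb R\times\mathbb R$ such that*

$$
J(x,y)=\tfrac\nu2x^2+bxy-\tfrac\nu2y^2,\qquad \|F_k(z)-F(z)\|\le\tfrac18\|F(z)\|\quad\text{for all }k,z,
$$

*and the iterates of every agent, started from $z_0=(1,0)$, grow exponentially.*

The proof is in Appendix C. For $\nu=0$, condition (6) always holds, so no step size chosen from $L$ and the network guarantees convergence. All local gradients in the example vanish at the global saddle point. The failure is therefore different from the familiar steady-state bias of diffusion.

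**Theorem 2.** *Let $\nu>0$ and $\kappa\ge4$, and let gradients be exact.*

*(a) Suppose a linear implementation with leakage $\delta$, gain $B$ and step size $\mu$ has bounded iterates on every problem on $\mathbb R\times\mathbb R$ satisfying Assumptions 1–2. Then*

$$
\frac1{\mu\nu}\ge\max\big\{\kappa,\ (c\delta^2)^{1/3}\kappa^{4/3}\big\},
$$

*and on one such problem $\|z_{c,T}-z^\star\|\ge(1-2\mu\nu)^T\|z_0-z^\star\|>0$ for all $T$.*

*(b) Under Assumptions 1–3 and (4), DOGT with $\mu L=\min\{1/20,(100\rho^2\kappa)^{-1/3}\}$ satisfies*

$$
\|Z_T-\mathbb 1\otimes z^\star\|^2\lesssim(1-\mu\nu/2)^TR^2 .
$$

The proof is in Appendix D. For DOGT with $0<\rho\le1/4$, the sum in Definition 1 is at most $2\rho/(1-\rho)^2$, so we may take $\delta=3\rho/4$ and $B=5$. For fixed $p$, its optimally tuned iteration complexity is therefore

$$
\Theta\big((\kappa+\rho^{2/3}\kappa^{4/3})\log(1/\varepsilon)\big).
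$$

For MC-EG, whose matrix $C$ is symmetric, the sum is at most $4\rho^2/(1-\rho)^2$, giving $\delta=3\rho^2/4$ and $B=10$. Thus both methods must make $\rho$ polynomially small in $\kappa$ to reach the centralized rate. On a fixed network where $\rho\ge\rho_0^\tau$ for some $\rho_0>0$, they need $\Omega(\kappa\log\kappa\log(1/\varepsilon))$ rounds, however $\tau$ is chosen.

**Theorem 3.** *Under Assumptions 1–3 and (4), with $\nu>0$ and $0<\mu\le1/(20L)$, RD-OG satisfies*

$$
\sum_kp_k\,\mathbb E\|z_{k,T}-z^\star\|^2\ \lesssim\ \Psi_T^2\triangleq\Big(1-\frac{\mu\nu}2\Big)^TR^2+\frac\mu\nu\big(\sigma_c^2+\rho^2\mu L\sigma^2\big). \tag{7}
$$

*With exact gradients and $\mu=1/(20L)$, mean-square error $\varepsilon\le R^2/2$ is reached with $\mathcal O(\kappa\log(R^2/\varepsilon))$ gradients per agent and $\mathcal O(\tau\kappa\log(R^2/\varepsilon))$ expected rounds.*

The proof is in Appendix E. For uniform weights $\sigma_c^2=\sigma^2/K$, so the noise term of first order in $\mu$ has linear speedup.

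For comparison, [8, Theorem 3.2 and Corollary 3.3] treats methods whose iterates lie in the span of computed gradients and received vectors. For every $\kappa$ and $\chi$, it gives a network and a problem on which they need $\Omega(\kappa\log(1/\varepsilon))$ gradients and $\Omega(\sqrt\chi\,\kappa\log(1/\varepsilon))$ rounds. Theorem 3 matches both orders without the local strong monotonicity assumed there.

**Theorem 4.** *Let Assumptions 1–3 and (4) hold with $\nu=0$, and let $0<\mu\le1/(20L)$. Define*

$$
\mathrm{Gap}(x,y)=\max_{\|(x',y')-z^\star\|\le R}\big[J(x,y')-J(x',y)\big].
$$

*Then RD-OG satisfies*

$$
\mathbb E\,\mathrm{Gap}\Big(\frac1T\sum_{i=1}^Tz_{c,i}\Big)\lesssim\frac{R^2}{\mu T}+\mu\big(\sigma_c^2+\rho^2\mu^2L^2\sigma^2\big).
$$

*With exact gradients, all agents converge almost surely to a common saddle point.*

The proof is in Appendix F. In particular, RD-OG converges on every example in Theorem 1. With exact gradients and $\mu=1/(20L)$, it reaches expected gap $\varepsilon$ in $\mathcal O(\tau LR^2/\varepsilon)$ expected rounds. The corresponding bounds in [6], [7], stated on compact domains, carry an extra factor $\log(1/\varepsilon)$.

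### C. Comparison between Fixed and Random Depth

- **Bias.** For exact gradients, DOGT and RD-OG obey the same bound on the error in the centroid gradient, which is of order $L\|\tilde Z_i\|$. With fixed depth, this error can push the iterates outward at every step. With random depth, it has mean zero.
- **The exponent.** The proof of Theorem 1 makes the following balance precise. On an orbit that turns by an angle $\omega$ per step, the contraction is of order $\mu\nu+\omega^2$. Disagreement can produce an expansion of order $\delta\mu^2L^2\omega$. For $\omega$ a small multiple of $\delta\mu^2L^2$, the expansion wins under (6).
- **The same sample.** If the two bracketed terms in (5) used independent samples with nonzero additive noise, the estimator would have infinite variance. Reusing the sample makes their difference decay like $\rho^{N_i}$.

## IV. Conclusion

When only the global risk is convex-concave, inexact linear averaging can overcome the damping of OG and EG, and it raises the exponent of the condition number from $1$ to $4/3$. A random combination depth restores the centralized rates at a constant factor in expected cost.

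The negative results concern the class in Definition 1. We have not determined whether a deterministic method outside that class can attain the rates of Theorems 3–4. For noisy gradients, it also remains open whether smoothness of the risks alone, as in [1], is enough.

## Appendix A: Basic Lemmas

The first lemma is the standard energy identity for OG; see, e.g., [4].

**Lemma 1.** *If (1) holds with $U_i'=U_i$, then for all $z$ and $i\ge1$,*

$$
\|w_{i+1}-z\|^2=\|w_i-z\|^2-2\mu\langle u_{c,i},z_{c,i}-z\rangle+\mu^2\|u_{c,i}-u_{c,i-1}\|^2-\mu^2\|u_{c,i-1}\|^2 .
$$

To check it, expand the left side and substitute $w_i=z_{c,i}+\mu u_{c,i-1}$ in the cross term.

**Lemma 2 (Robbins–Siegmund [18]).** *Let $V_i,b_i$ be nonnegative and adapted to a filtration, and let $\mathbb E_i$ denote the corresponding conditional expectation. If $\mathbb E_iV_{i+1}\le V_i+b_i$ and $\sum_ib_i<\infty$ almost surely, then $V_i$ converges almost surely to a finite limit.*

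## Appendix B: Key Lemmas

These lemmas are proved in Appendices G–J. From now on, $\mathbb E_i$ conditions on all samples and depths drawn before iteration $i$. Put $\gamma=\mu L$ and $E_i=U_i-\mathcal F(\Pi Z_i)$.

**Lemma 3.** *For RD-OG, $\mathbb E_iE_i=0$ and*

$$
(\mathbb E_i\|E_i\|^2)^{1/2}\le\sigma+2L\|\tilde Z_i\|,\qquad (\mathbb E_i\|E_{c,i}\|^2)^{1/2}\le\sigma_c+2L\|\tilde Z_i\|, \tag{8}
$$

*where $E_{c,i}=u_{c,i}-F(z_{c,i})$. For DOGT with exact gradients, $\|E_i\|\le L\|\tilde Z_i\|$, so (8) also holds.*

Write $\|\cdot\|_{L^2}=(\mathbb E\|\cdot\|^2)^{1/2}$ and define

$$
X_i=\|\tilde Z_i\|_{L^2},\qquad Y_i=\mu\|\tilde S_i\|_{L^2},\qquad d_i=\|z_{c,i}-z_{c,i-1}\|_{L^2},
$$

$$
g_i=\mu\|u_{c,i-1}\|_{L^2},\qquad h_i=\mu\|U_i-U_{i-1}\|_{L^2},\qquad \bar h_i=\mu\|u_{c,i}-u_{c,i-1}\|_{L^2},
$$

with the convention $d_0=g_0=0$. Note that $X_0=h_0=\bar h_0=0$.

Call a norm $|\cdot|_*$ on sequences $(t_0,\dots,t_T)$ *admissible* if it is monotone on nonnegative sequences and $|(0,t_0,\dots,t_{T-1})|_*\le1.1\,|t|_*$. A letter without its time index denotes the norm of that sequence, as in $X=|(X_i)|_*$. Set

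$$
m=\mu G_0\,|(1,0,\dots,0)|_*+\mu\sigma\,|(1,\dots,1)|_*,\qquad m_c=\mu\sigma_c\,|(1,\dots,1)|_*,\qquad \Sigma=2m_c+30\rho\gamma m .
$$

Lemmas 4–6 assume $\gamma\le1/20$. They cover RD-OG and exact-gradient DOGT.

**Lemma 4.** *For every admissible norm,*

$$
X\le\rho(8m+6\gamma g),\qquad \bar h\le g/10+1.1\,\Sigma .
$$

Let $a_i=\mathbb E\|w_i-z^\star\|^2$, $q_i=\mathbb E\langle F(z_{c,i}),z_{c,i}-z^\star\rangle\ge0$ and $\Lambda=(1-\mu\nu/2)^{-1}\le40/39$.

**Lemma 5.** *In the admissible norm $|t|_*^2=\sum_{i=0}^T\Lambda^it_i^2$, RD-OG satisfies*

$$
\Lambda^Ta_{T+1}+\mu\sum_{i=1}^T\Lambda^iq_i+0.9\,g^2\le a_1+3\Sigma^2. \tag{9}
$$

*If $\nu>0$, DOGT satisfies*

$$
\Lambda^Ta_{T+1}+0.9\,g^2\le a_1+3\Sigma^2+\gamma\kappa X^2. \tag{10}
$$

*In both cases,*

$$
a_1+3\Sigma^2\lesssim R^2+\mu^2(\sigma_c^2+\rho^2\gamma^2\sigma^2)\sum_{i=0}^T\Lambda^i. \tag{11}
$$

**Lemma 6.** *Let $\nu>0$. If $a_{T+1}+g_T^2\lesssim\Psi_T^2$ for all $T\ge0$, then $\mathbb E\|Z_T-\mathbb 1\otimes z^\star\|^2\lesssim\Psi_T^2$ for all $T\ge0$.*

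## Appendix C: Proof of Theorem 1

We place disjoint discs along an outward spiral. In each disc we modify the local risks, without changing their average, so that the agents move to the next disc.

**Parameters.** Identify $(x,y)$ with $z=x+\iota y$, where $\iota^2=-1$. If a risk equals $\mathrm{Re}\,\phi(z)$ with $\phi$ holomorphic, its field $(\partial_x,-\partial_y)$ equals $\phi'(z)$.

Fix a smooth cutoff $\psi$ that equals one near $\{|z|\le1/10\}$ and is supported in $\{|z|<1/5\}$. By scaling, there is an absolute constant $C_\psi$ such that, for all $t,s\in\mathbb C$ and $r>0$,

$$
\big\|\nabla^2\big[\psi(z/r)\,\mathrm{Re}(tz+sz^2/2)\big]\big\|\le C_\psi(|t|/r+|s|). \tag{12}
$$

Let $\beta=(\min_kp_k)^{-1/2}$, so that $|v_k|\le\beta\|v\|$ for every network vector $v$. Set

$$
\alpha=\frac1{\beta B\max\{25,8C_\psi\}},\qquad \theta=\mu\ell\le1,\qquad \omega=\eta\delta\theta^2 .
$$

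The constant $\eta\in(0,1)$ will be taken small in terms of $\beta$ and $B$ only. We put $c=\eta^2$, so that (6) reads $\mu\nu\le\omega^2$. Constants in $O(\cdot)$ are absolute throughout this proof. Define

$$
b=\omega/\mu\le\eta\ell,\qquad \lambda=\nu-\iota b,\qquad \zeta=e^{\omega^2+\iota\omega},\qquad r_i=\omega|\zeta|^i .
$$

The global risk is $J=\mathrm{Re}(\lambda z^2/2)$. It has the stated form, and $F(z)=\lambda z$. Both $\mu\lambda$ and $\zeta^{-1}-1$ equal $-\iota\omega+O(\omega^2)$, so

$$
|z-\zeta^j|\le r_j\quad\Longrightarrow\quad\mu\lambda z=\zeta^{j-1}-\zeta^j+O(\omega r_j). \tag{13}
$$

**The discs.** For every $n\ge1$ we have $|1-\zeta^{-n}|\ge\omega/2$. Indeed, if $n\omega\le1$, the distance from $1$ to the ray containing $\zeta^{-n}$ is $\sin(n\omega)\ge\omega/2$. Otherwise $|\zeta^{-n}|\le e^{-\omega}\le1-\omega/2$.

Thus $|\zeta^i-\zeta^j|\ge r_i/2$ for $j<i$. The discs $\mathcal B_i=\{|z-\zeta^i|\le r_i/5\}$, $i\ge0$, are therefore disjoint, and each bounded set meets only finitely many of them. We set $J_k=J$ outside $\bigcup_{i\ge1}\mathcal B_i$.

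**The induction.** We define the risks on $\mathcal B_1,\mathcal B_2,\dots$ in turn. Declare index $1$ inactive. At step $i\ge1$ we will enforce

$$
u_{c,i}=\begin{cases}(w_i-\zeta^i)/\mu,& i\text{ active},\\ \lambda z_{c,i},& i\text{ inactive},\end{cases} \tag{14}
$$

together with three properties:

- **(P1)** All points $z_{k,i}$ and $z'_{k,i}$ lie within $r_i/10$ of $\zeta^i$.
- **(P2)** $\|\tilde U_i\|\le\alpha\ell r_i$ and $\|U_i'-U_i\|\le\alpha\ell r_i/(2B)$.
- **(P3)** If $i+1$ is active, then $\|\tilde Z_{i+1}\|\ge\alpha\delta\theta r_i/2$.

These hold at $i=0$, where $z_0=1$ and $U_0=U_0'=\lambda\mathbb 1$. In particular, the terms with $j=0$ in (2)–(3) vanish. Suppose steps $0,\dots,i-1$ are complete. Then $w_i$ and $Z_i$ are determined.

*Step 1: the centroid.* Let $\epsilon_j=w_j-\zeta^{j-1}$, so $\epsilon_1=0$. For $1\le j<i$, equations (1), (13) and (14) give $\epsilon_{j+1}=0$ if $j$ is active, and $\epsilon_{j+1}=\epsilon_j+O(\omega r_j)$ otherwise. At most $B$ consecutive indices are inactive. Using also $\mu u_{c,j}=w_j-w_{j+1}$, we obtain

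$$
w_{j+1}=\zeta^j+O(B\omega r_j),\qquad \mu u_{c,j}=\zeta^{j-1}-\zeta^j+O(B\omega r_j). \tag{15}
$$

For $j=0$, both estimates follow from $w_1=1$ and (13). Consequently,

$$
w_i-\mu u_{c,i-1}=2\zeta^{i-1}-\zeta^{i-2}+O(B\omega r_i)=\zeta^i+O(B\omega r_i).
$$

By (P2), $\mu|u'_{c,i-1}-u_{c,i-1}|\le\alpha r_i/2$. Hence $|z_{c,i}-\zeta^i|\le\alpha r_i$ for small $\eta$.

Define $u_{c,i}$ by (14). Now (13) applies to $z_{c,i}$, so (15) holds for $j=i$ as well. Its constants come from (13) alone and do not grow with $i$. For small $\eta$ we get $|w_{i+1}-\zeta^i|\le\alpha r_i$, and

$$
e_i\triangleq u_{c,i}-\lambda z_{c,i}=O(B\omega r_i/\mu). \tag{16}
$$

Note that $e_i=0$ if $i$ is inactive.

*Step 2: the disagreement.* Let $\Xi=\sum_{j<i}(H_{i+1,j}\tilde U_j+H'_{i+1,j}\tilde U_j')$ and $\widehat H=H_{i+1,i}+H'_{i+1,i}$. We prescribe $\tilde U_i=\alpha\ell r_iv$ for a unit vector $v\in\mathcal V$. If $i+1$ is inactive, $v$ is arbitrary. If it is active, choose $v$ with $\|\widehat Hv\|\ge\delta$, and choose its sign so that

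$$
\|\Xi+\widehat H\tilde U_i\|\ge\delta\alpha\ell r_i. \tag{17}
$$

One of the two signs works, by the triangle inequality.

This determines $U_i$ and hence $Z_i'$. By (P2) and the gain condition, both $\|\tilde Z_i\|$ and $\|\tilde Z_i'\|$ are at most $\mu B\delta\cdot\frac32\alpha\ell r_i\le\frac32\alpha Br_i$. Every query point is therefore within $\frac52\alpha\beta Br_i\le r_i/10$ of $\zeta^i$. This proves (P1).

*Step 3: the local risks.* If $i$ is inactive, put $s_k=0$. If $i$ is active, then $\tilde Z_i\ne0$ by (P3) at step $i-1$, and we put

$$
s_k=e_i\,\overline{\tilde z_{k,i}}\,/\,\|\tilde Z_i\|^2 .
$$

In both cases,

$$
\sum_kp_ks_k=0,\qquad \sum_kp_ks_kz_{k,i}=e_i. \tag{18}
$$

We have $\omega/(\mu\delta\theta)=\eta\ell$ and $r_i\le3r_{i-1}$. Thus (16) and (P3) give $|s_k|=O(\beta B\eta\ell/\alpha)$. Also $|\lambda|\le2\eta\ell$ and $|e_i|=O(B\eta\ell r_i)$. For small $\eta$, therefore,

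$$
|\lambda|+|s_k|\le\alpha\ell/B,\qquad |e_i|\le\alpha\ell r_i. \tag{19}
$$

Let

$$
t_k=u_{k,i}-\lambda z_{k,i}+s_k(\zeta^i-z_{k,i})=\tilde u_{k,i}+e_i-\lambda\tilde z_{k,i}+s_k(\zeta^i-z_{k,i}).
$$

Then $\sum_kp_kt_k=0$ by (18), and $|t_k|\le3\alpha\beta\ell r_i$ by (19). On $\mathcal B_i$ define

$$
J_k(z)=J(z)+\psi\Big(\frac{z-\zeta^i}{r_i}\Big)\,\mathrm{Re}\Big[t_k(z-\zeta^i)+\frac{s_k}2(z-\zeta^i)^2\Big].
$$

The perturbations have weighted average zero. By (12), each has Hessian norm at most $4C_\psi\alpha\beta\ell\le\ell/2$. For $|z-\zeta^i|\le r_i/10$,

$$
F_k(z)=u_{k,i}+(\lambda+s_k)(z-z_{k,i}).
$$

Hence $\mathcal F(Z_i)=U_i$, as prescribed. Moreover, $|u'_{k,i}-u_{k,i}|\le\alpha\ell r_i/(5B)$, which proves (P2).

Finally, (2) reads

$$
\tilde Z_{i+1}=-\mu\big[\Xi+\widehat H\tilde U_i+H'_{i+1,i}(\tilde U_i'-\tilde U_i)\big].
$$

The last term in the bracket has norm at most $\delta\alpha\ell r_i/2$. Together with (17), this proves (P3) and completes the induction.

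**Properties of the example.** The risks are infinitely differentiable, and their Hessians are bounded by $|\lambda|+\ell/2\le L$. Since the discs are disjoint, later steps do not alter earlier gradients. The algorithm therefore follows the constructed trajectory, and (P1) gives $|z_{k,i}|\ge0.9\,e^{\omega^2i}$.

The field $F_k-F$ vanishes outside the discs and is $(\ell/2)$-Lipschitz. On $\mathcal B_i$ its norm is thus at most $\ell r_i/10$, whereas $|F(z)|\ge4r_i/(5\mu)$. The ratio is at most $\theta/8\le1/8$. ∎

## Appendix D: Proof of Theorem 2

**(a)** Take identical risks with $F_k(z)=az$, where $a\in\{\nu,L\}$, and take $z_0=(1,0)$. No disagreement arises, and the iterates stay on the $x$-axis. With $t=\mu a$, the recursions are

$$
\text{OG: }\ z_{i+1}=(1-2t)z_i+tz_{i-1},\quad z_1=1-t;
$$

$$
\text{EG: }\ w_{i+1}=(1-t+t^2)w_i,\quad z_i=(1-t)w_i .
$$

Both diverge for $t>1$. For OG, the signs alternate and $|z_{i+1}|\ge(2t-1)|z_i|$. Taking $a=L$ shows that $\mu L\le1$, so $\ell=L$. Theorem 1 then forces $\nu>c\delta^2\mu^3L^4$. These two inequalities give the bound on $1/(\mu\nu)$.

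For $a=\nu$ we have $t\le1/4$. Both recursions then stay positive and satisfy $z_T\ge(1-2t)^T$.

**(b)** Use the norm of Lemma 5. Here $m=\gamma G_0/L$ and $\rho^2\gamma^3\kappa\le1/100$. By Lemma 4,

$$
\gamma\kappa X^2\le\rho^2\gamma\kappa(128m^2+72\gamma^2g^2)\le1.28\,G_0^2/L^2+0.72\,g^2 .
$$

Equations (10)–(11) give $\Lambda^Ta_{T+1}+0.18\,g^2\lesssim R^2$. Since $g^2\ge\Lambda^Tg_T^2$, Lemma 6 applies. ∎

## Appendix E: Proof of Theorem 3

We have $\sum_{i=0}^T\Lambda^i\le2\Lambda^T/(\mu\nu)$ and $g^2\ge\Lambda^Tg_T^2$. Dividing (9) by $\Lambda^T$ and using (11) yields

$$
a_{T+1}+g_T^2\lesssim\Lambda^{-T}R^2+\frac\mu\nu(\sigma_c^2+\rho^2\gamma^2\sigma^2)\le\Psi_T^2 .
$$

Lemma 6 gives (7). For $\mu=1/(20L)$, the contraction factor is $1-1/(40\kappa)$. The complexity bounds follow from the cost of one iteration. ∎

## Appendix F: Proof of Theorem 4

Use the norm of Lemma 5 with $\Lambda=1$. Convexity-concavity and Jensen's inequality give

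$$
T\,\mathbb E\,\mathrm{Gap}\le\sum_{i=1}^Tq_i+R\;\mathbb E\Big\|\sum_{i=1}^TF(z_{c,i})\Big\| .
$$

By (1), $\mu\sum_{i=1}^TF(z_{c,i})=w_1-w_{T+1}-\mu\sum_{i=1}^TE_{c,i}$. The $E_{c,i}$ are martingale differences, so Lemmas 3–4 imply

$$
\Big\|\mu\sum_{i=1}^TE_{c,i}\Big\|_{L^2}\le m_c+2\gamma X\le\Sigma+g .
$$

Using (9), we obtain

$$
\mu T\,\mathbb E\,\mathrm{Gap}\le\mu\sum_{i=1}^Tq_i+R\big(\sqrt{a_1}+\sqrt{a_{T+1}}+\Sigma+g\big)\lesssim R^2+\Sigma^2 .
$$

The gap bound now follows from (11).

With exact gradients, $m$ and $\Sigma$ do not depend on $T$. By (9) and Lemma 4, the sequences $g_i$, $\bar h_i$ and $X_i$ are square summable. Also $\mathbb E\|F(z_{c,i})\|^2\le\mathbb E\|u_{c,i}\|^2$ by Lemma 3. Hence $\tilde Z_i\to0$, $w_i-z_{c,i}\to0$ and $F(z_{c,i})\to0$ almost surely.

For every saddle point $z$, Lemmas 1 and 3 give

$$
\mathbb E_i\|w_{i+1}-z\|^2\le\|w_i-z\|^2+\mu^2\,\mathbb E_i\|u_{c,i}-u_{c,i-1}\|^2 .
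$$

The last terms have summable expectations, so $\|w_i-z\|$ converges almost surely by Lemma 2. Almost surely this holds simultaneously on a countable dense subset of the saddle points, and hence on all of them.

On this event, $w_i$ is bounded and has a cluster point $z^\circ$. By continuity $F(z^\circ)=0$, so $z^\circ$ is a saddle point. The limit of $\|w_i-z^\circ\|$ must then be zero, and $z_{k,i}\to z^\circ$ for every $k$. ∎

## Appendix G: Proof of Lemma 3

Condition on the past and drop the index $i$. Let $V$ be the second term of (5). By (4),

$$
\|(C^n-C^{n-1})Z\|\le(1+\rho)\rho^{n-1}\|\tilde Z\| .
$$

Assumption 2 therefore gives

$$
\mathbb E\|V\|^2\le L^2(1+\rho)^2\sum_{n\ge1}2^n\rho^{2n-2}\|\tilde Z\|^2=\frac{2(1+\rho)^2}{1-2\rho^2}L^2\|\tilde Z\|^2\le4L^2\|\tilde Z\|^2 .
$$

Averaging over the depth alone,

$$
\mathbb E[V\mid\xi]=\sum_{n\ge1}\big[f(C^nZ)-f(C^{n-1}Z)\big]=f(\Pi Z)-f(Z).
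$$

The series converges absolutely in mean square, and $f(C^nZ)\to f(\Pi Z)$ in mean square. It follows that

$$
U-\mathcal F(\Pi Z)=\big[f(\Pi Z)-\mathcal F(\Pi Z)\big]+\big[V-\mathbb E[V\mid\xi]\big].
$$

Both brackets have mean zero. The first has second moment at most $\sigma^2$. By independence across agents, its centroid has second moment at most $\sigma_c^2$. The second bracket and its centroid have second moment at most $\mathbb E\|V\|^2$. Minkowski's inequality proves (8). The statement for DOGT is the Lipschitz property of $\mathcal F$. ∎

## Appendix H: Proof of Lemma 4

All second moments are finite, by induction using (8). The algorithm and Lemma 3 give $Y_0\le\mu(G_0+\sigma)$ and, for $i\ge1$,

$$
\begin{aligned}
X_i&\le\rho(X_{i-1}+Y_{i-1}+h_{i-1}), &\qquad h_i&\le\gamma d_i+2\mu\sigma+2\gamma(X_i+X_{i-1}),\\
Y_i&\le\rho(Y_{i-1}+h_i), & \bar h_i&\le\gamma d_i+2\mu\sigma_c+2\gamma(X_i+X_{i-1}),\\
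d_i&\le g_i+\bar h_{i-1}.
\end{aligned}
$$

Take admissible norms, and recall that $\rho\le1/4$ and $\gamma\le1/20$. From $Y\le m+(1.1Y+h)/4$ we get $Y\le1.38m+0.35h$. Also $h\le\gamma d+2m+4.2\gamma X$. Hence

$$
X\le1.1\rho(X+Y+h)\le0.353X+1.1\rho(4.08m+1.35\gamma d),
$$

which gives $X\le\rho(7m+3\gamma d)$. Next,

$$
\bar h\le\gamma d+2m_c+4.2\gamma X\le1.16\gamma d+\Sigma,\qquad d\le g+1.1\bar h .
$$

Solving these two inequalities yields $\bar h\le g/10+1.1\Sigma$ and $d\le2(g+\Sigma)$. Finally, $m_c\le m$ implies $6\gamma\Sigma\le m$, so $X\le\rho(8m+6\gamma g)$. ∎

## Appendix I: Proof of Lemma 5

Assumption 1 gives $q_i\ge\nu\,\mathbb E\|z_{c,i}-z^\star\|^2\ge\nu(a_i/2-g_i^2)$. Take expectations in Lemma 1 and apply this bound to one of the two copies of $\mu q_i$. Since $\mu\nu\le1/20$,

$$
a_{i+1}\le\Lambda^{-1}a_i-\mu q_i-0.95\,g_i^2+\bar h_i^2-2\mu\,\mathbb E\langle E_{c,i},z_{c,i}-z^\star\rangle .
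$$

For RD-OG, the last term vanishes by Lemma 3. For DOGT, it is at most

$$
2\gamma X_i\|z_{c,i}-z^\star\|\le\mu\nu\|z_{c,i}-z^\star\|^2+\gamma\kappa X_i^2\le\mu q_i+\gamma\kappa X_i^2 .
$$

Multiply by $\Lambda^i$ and sum over $1\le i\le T$. Lemma 4 gives $\bar h^2\le g^2/50+3\Sigma^2$, which proves (9) and (10). Estimate (11) follows from $a_1=\|z_0-z^\star\|^2$ and the definition of $\Sigma$. ∎

## Appendix J: Proof of Lemma 6

The case $T=0$ is immediate. If $R=\sigma=0$, the iterates stay at $z^\star$, so assume $\Psi_i>0$. Since $\Psi_{i-1}\le\sqrt\Lambda\,\Psi_i$, the hypothesis gives

$$
\mathbb E\|z_{c,T}-z^\star\|^2\le2a_T+2g_T^2\lesssim\Psi_T^2 .
$$

The norm $|t|_*=\max_{i\le T}|t_i|/\Psi_i$ is admissible. In this norm $g\lesssim1$. Also $\Psi_0\ge G_0/L$ and $\Psi_T\ge\rho\mu\sigma$, so $\rho m\le2$. Lemma 4 gives $X_T\lesssim\Psi_T$. Adding the squared centroid error and the squared disagreement proves the claim. ∎
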